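# The sign and size of separable direct effects from cumulative incidence curves

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized trial with a competing event identifies the total effects of treatment on two cumulative incidence curves. We ask what these total effects imply about the separable direct effects. Suppose that the dismissible component conditions hold given a baseline variable, which may be unmeasured. Suppose also that this variable does not modify the direction of the treatment effect on either cumulative cause-specific hazard; the directions may be unknown and may change over time. We show that neither separable direct effect is harmful if, at every time, the reduction in the event of interest is at least the largest excess of competing events so far. When the observed hazards are positive, this criterion is also necessary for the curves to exclude direct harm throughout follow-up. In a homogeneous population where the criterion fails by $\rho$, the direct effect with the competing component set to treatment is at most $\rho+(\rho/4)\log(1/\rho)$, and this bound is sharp. Finally, again in a homogeneous population, we characterize the rules for setting the competing hazard under which a treatment that lowers both curves cannot be directly harmful. The separable effects correspond to minimal such rules, whereas the controlled direct effect lacks the property.

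## 1 Introduction

Trials with competing events are usually summarized by one cumulative incidence curve for each cause and arm. Contrasts of these curves are total effects, which include pathways through the competing event (Young et al., 2020). To isolate the remaining pathways, Stensrud et al. (2022) defined separable direct effects, building on Robins and Richardson (2010). Martinussen and Stensrud (2020) formulated these effects in continuous time and constructed estimators. Their formula combines a cause-specific hazard from one arm with the competing hazard from the other, conditional on the common causes of the two events.

Suppose, however, that a drug lowers the cumulative incidence of both cancer death and other death at every time. Could its direct effect on cancer death still be harmful? For the controlled direct effect, which eliminates the competing event, the answer is yes, even without common causes (Section 6). This is related to the lack of monotonicity of the Kaplan–Meier estimator noted by Oakes (1993). Since separable effects are built from the same hazards, one might expect the same reversal for them.

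Earlier work does not appear to address this question. Kawahara et al. (2025) showed numerically that controlled and separable direct effects can differ in sign. In their scenarios the separable effects were generally less sensitive to an unmeasured common cause, and they called for further study of this finding. Valtanen et al. (2026) decomposed the difference between total and controlled direct effects. Levis and Bonvini (2026) bounded separable effects under post-treatment confounding in a mediation setting. Closest in aim are Lo and Wilke (2017), who identified the sign of covariate effects over ranges of durations under an unknown invariant copula; see also Bond and Shaw (2006) and Honoré and Lleras-Muney (2006). These last three papers concern the marginal distributions of latent failure times, and hence controlled direct effects.

Here we show that the reversal cannot occur for separable effects, provided that the common causes do not modify the direction in which treatment acts. Under this assumption, and with positive observed hazards, we determine exactly which curves exclude direct harm. We also express the separable effects as positive linear transformations of the total effects, which leads to a sharp inequality between their sizes.

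Section 2 gives the notation and assumptions. Sections 3 and 4 treat the sign and the size of the separable direct effects. Section 5 considers other direct effects, Section 6 gives examples, and Section 7 concludes. The proofs are in the Appendix.

## 2 Data structure and notation

Let $A\in\{0,1\}$ be a randomized treatment, and let follow-up end at $t^*$. Cause 1 is the event of interest and cause 2 is the competing event. We work with population curves, and assume that any censoring leaves them identified.

### 2.1 Separable effects

The treatment has components $A_Y$ and $A_D$. We assume the conditions of Martinussen and Stensrud (2020) given a baseline variable $W$, but we do not require $W$ to be measured. Thus, if the components are set to $(a,b)$, the cause-specific hazards given $W$ are $\lambda_1^a(s\mid W)$ and $\lambda_2^b(s\mid W)$, where $\lambda_j^a$ is the hazard of cause $j$ in arm $a$.

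We assume that the cumulative hazards $\Lambda_j^a(t^*\mid W)$ are finite, and write $S_j^a=\exp(-\Lambda_j^a)$. Suppressing the arguments $(s\mid W)$, the counterfactual risks are

$$
P_1(t,a,b)=E\int_0^t S_1^aS_2^b\lambda_1^a\,ds,\qquad
P_2(t,a,b)=E\int_0^t S_1^aS_2^b\lambda_2^b\,ds. \tag{1}
$$

Put $S(t,a,b)=1-P_1(t,a,b)-P_2(t,a,b)$. The two separable direct effects are

$$
\delta_1(t,b)=P_1(t,1,b)-P_1(t,0,b),\qquad b=0,1,
$$

and a positive value is called harmful. A *model* consists of a distribution for $W$ and four conditional hazards. The population is *homogeneous* if $W$ is constant.

### 2.2 Total effects

The trial identifies $F_j^a(t)=P_j(t,a,a)$. We write $f_j^a$ for its derivative and $F^a=F_1^a+F_2^a$. The total effects are $\tau_j=F_j^1-F_j^0$. Define

$$
\eta(t)=\max_{0\le s\le t}\tau_2(s),\qquad
\beta(t)=\tau_1(t)+\eta(t),\qquad
\rho(t)=\max_{0\le r\le t}\beta(r).
$$

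Here $\eta(t)\ge0$ is the largest excess of competing events up to time $t$, and $0\le\rho(t)<1$. We say that criterion (C) holds on $[0,t]$ if $\rho(t)=0$, that is, if

$$
\tau_1(r)+\tau_2(s)\le0\quad\text{whenever }0\le s\le r\le t. \tag{C}
$$

### 2.3 Unmeasured common causes

Results about the marginal curves use the following assumption of uniform direction.

**(U)** For each $j$ and $s$, the difference $\Lambda_j^1(s\mid W)-\Lambda_j^0(s\mid W)$ is either almost surely nonnegative or almost surely nonpositive.

The sign may depend on $j$ and $s$, and the strength of the common causes is unrestricted. Assumption (U) holds in each of the following cases:

- The population is homogeneous.
- The hazards have the form $\lambda_j^a(s\mid w)=\alpha_j^a(s)r_j(w)$. This covers the Cox models of Martinussen and Stensrud (2020), even with correlated unmeasured frailties and time-varying treatment effects.
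- The hazard difference between the arms does not depend on $w$.
- Each treatment component acts in a fixed direction.

Some assumption is needed. If $W$ is a fair Bernoulli variable and $\lambda_1^a=\lambda_2^a=I(W=a)$, then both total effects vanish, but $\delta_1(t,0)=(1-e^{-t})^2/4>0$ for $t>0$.

## 3 The sign of the separable direct effects

Given the four curves $F_j^a$ on $[0,t^*]$, call a model *compatible* if it reproduces them and satisfies (U).

**Theorem 1.** Let $t\le t^*$.

(i) If (C) holds on $[0,t]$, then every compatible model satisfies

$$
\delta_1(r,b)\le\beta(r)\le0\qquad\text{for all } r\le t \text{ and } b=0,1.
$$

Suppose in addition that all four densities $f_j^a$ are positive almost everywhere.

(ii) If (C) holds on $[0,t]$, the supremum of $\delta_1(t,0)$ over compatible models equals $\beta(t)$.

(iii) If (C) fails on $[0,t]$, some compatible model has $\delta_1(r,0)>0$ at some $r\le t$.

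In (ii) and (iii), it suffices to let $W$ take three values.

Thus, for any given curves with positive densities, (C) is necessary and sufficient for excluding harm in both direct effects throughout $[0,t]$. In the spirit of Cornfield et al. (1959), it says when an alternative explanation is too small to account for an observed benefit.

Two cases can be read directly from a plot.

1. If treatment lowers both curves, then $\eta=0$ and $\delta_1(t,b)\le\tau_1(t)$. The direct benefit is at least the total benefit.
2. If the excess $\tau_2$ of competing events is nondecreasing and event-free survival is never worse under treatment, then $\delta_1(t,b)\le\tau_1(t)+\tau_2(t)$. The direct benefit is at least the gain in event-free survival.

Interchanging the arms gives the corresponding result for harmful treatments. If $\tau_1(r)+\tau_2(s)\ge0$ for all $s\le r\le t$, then both direct effects are nonnegative. Parts (ii) and (iii) then refer to $\delta_1(\cdot,1)$.

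## 4 The size of the separable direct effects

### 4.1 A representation in terms of total effects

Fix $b\in\{0,1\}$ and define two average hazards:

- $\mu_1(s)$ is the mean of $\lambda_1^{1-b}(s\mid W)$ with weight $S_1^{1-b}|S_2^0-S_2^1|$.
- $\mu_2(s)$ is the mean of $\lambda_2^b(s\mid W)$ with weight $S_2^b|S_1^0-S_1^1|$.

If a weight vanishes almost surely, use $S_1^{1-b}S_2^b$ instead. Put $L(t)=\int_0^t(\mu_1+\mu_2)\,ds$.

When $L(t)<\infty$, take independent Poisson processes with intensities $\mu_1$ and $\mu_2$. Let $\sigma_1$ be the last point of the first process before $t$, and let $\sigma_2$ be the last point of the second before $\sigma_1$. Continue alternately until the required point does not exist.

**Theorem 2.** If (U) holds and $L(t)<\infty$, then

$$
\delta_1(t,b)=E\{\tau_1(t)+\tau_2(\sigma_1)+\tau_1(\sigma_2)+\tau_2(\sigma_3)+\cdots\}, \tag{2}
$$

where the expectation is over the Poisson processes. Moreover,

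$$
\delta_1(t,b)\le\beta(t)+\tfrac14\rho(t)L(t). \tag{3}
$$

The unmeasured variable affects the times at which the total effects are sampled in (2), but every term enters with a positive sign.

Inequality (3) allows for violations of (C). If we assume integrable bounds $\lambda_j^a(s\mid W)\le\bar\lambda_j(s)$, we may replace $L(t)$ by $\int_0^t(\bar\lambda_1+\bar\lambda_2)\,ds$. The resulting bound is increasing in $\tau_1$ and $\tau_2$. Simultaneous upper confidence bands for the total effects therefore give upper confidence bands for both direct effects, without measuring $W$.

### 4.2 A sharp inequality

For curves conditional on $W$, the dependence on $L(t)$ can be removed. Define

$$
m(\rho)=\rho+\frac{\rho}{4}\log\frac1\rho,\qquad m(0)=0.
$$

**Theorem 3.** In a homogeneous population, with $t>0$ and $\rho=\rho(t)$,

$$
\delta_1(t,1)\le m(\rho),\qquad \delta_1(t,0)\le m(\rho)+\rho/2. \tag{4}
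$$

For every $\rho\in(0,1)$, the supremum of $\delta_1(t,1)$ over homogeneous models with $\rho(t)=\rho$ equals $m(\rho)$. For $\rho<1/2$, the corresponding supremum of $\delta_1(t,0)$ is at least

$$
m(\rho)+\frac\rho2+\frac\rho4\log(1-\rho),
$$

so the second bound is sharp up to $O(\rho^2)$.

In any model, whether or not (U) holds, (4) holds with $\rho=E\{\rho(t\mid W)\}$, where $\rho(t\mid W)$ is computed from the conditional curves.

These bounds do not depend on the length of follow-up or on a lower bound for survival. The models that approach them have $0\le\tau_1\le\rho$ and $\tau_2\equiv0$. Hence the direct effect can exceed the largest total effect by an arbitrarily large factor, even when the competing event has the same cumulative incidence in both arms. By (4), this factor grows only logarithmically as $\rho\to0$.

## 5 Other direct effects

Consider a homogeneous population and an intervention that sets the competing hazard to $\phi\{\lambda_2^0(s),\lambda_2^1(s)\}$ in both arms, where $\phi:[0,\infty)^2\to[0,\infty)$ is a Borel function. The resulting direct effect is

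$$
\delta^\phi(t)=\int_0^tR\,(S_1^1\lambda_1^1-S_1^0\lambda_1^0)\,ds,\qquad
R(s)=\exp\Big\{-\int_0^s\phi(\lambda_2^0,\lambda_2^1)\Big\}.
$$

The choices $\phi(x,y)=x$ and $\phi(x,y)=y$ give the separable direct effects. The choice $\phi=0$ gives the contrast of net risks that is used to identify the controlled direct effect.

**Theorem 4.** Fix $t>0$. For homogeneous populations, the following are equivalent.

(i) $\delta^\phi(t)\le0$ whenever $\tau_1\le0$ and $\tau_2\le0$ on $[0,t]$.

(ii) $\delta^\phi(t)\le0$ whenever (C) holds on $[0,t]$.

(iii) There is a $c\in[0,1]$ such that $\phi(x,y)\ge(1-c)x+cy$ for all $x,y\ge0$.

The minimal rules that exclude a reversal are therefore the two separable rules and their convex combinations. A reversal becomes possible if the competing hazard is set to any fixed fraction less than one of its value in either arm. It is also possible for the minimum and the geometric mean of the two hazards.

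## 6 Examples

### 6.1 A harmful controlled direct effect

Take a homogeneous population. Under control, 30% have the event of interest in year 1 and 50% have the competing event in year 2. Under treatment, 40% have the competing event in year 3 and 25% have the event of interest in year 4. All percentages refer to the randomized population.

Treatment lowers both curves. Nevertheless, the controlled direct effect at four years is $0.25/0.60-0.30\approx0.12$. In agreement with Theorem 1,

$$
\delta_1(4,1)=-0.05,\qquad \delta_1(4,0)=\tfrac27\cdot\tfrac5{12}-0.30\approx-0.18.
$$

### 6.2 Three causes

Suppose that a homogeneous population has three causes, each with its own treatment component. If the two competing components are set to the same level, their causes can be pooled and Theorem 1 applies. Otherwise its conclusion can fail.

Under control, let 30% fail from each of causes 3, 1 and 2, in years 1, 2 and 3 respectively. Under treatment, let 30% fail from each of causes 2, 3 and 1, in years 4, 5 and 6. No curve is ever higher under treatment. Now set the component for cause 2 to treatment and that for cause 3 to control. Switching on the component for cause 1 raises its six-year risk from $0.30$ to $0.7\times0.7\times0.75=0.3675$.

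### 6.3 The kidney failure example

Martinussen and Stensrud (2020) describe a hypothetical drug that increases kidney failure by 15 percentage points and reduces death by 25. If these counts are read as first events, the criterion for a harmful treatment fails. For any curves with these end points and positive densities, some compatible model therefore has a protective direct effect at some time. Had the excess of kidney failures always been at least the largest deficit of deaths so far, both direct effects would have been nonnegative in every compatible model.

## 7 Concluding remarks

Under (U), the two total effects can determine the sign of the separable direct effects although the common causes are unmeasured. The criterion uses the whole history of both curves, which is a further reason to report both.

The results have limits. Assumption (U) cannot be tested from the marginal curves, and we have considered only baseline common causes. The necessity in Theorem 1 concerns $\delta_1(\cdot,0)$, and hence the pair of direct effects; we do not claim it for $\delta_1(\cdot,1)$ alone. We have also not determined the full identified set when (C) fails.

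## References

Bond, S. J. and Shaw, J. E. H. (2006). Bounds on the covariate-time transformation for competing-risks survival analysis. *Lifetime Data Analysis*, 12:285–303.

Cornfield, J., Haenszel, W., Hammond, E. C., Lilienfeld, A. M., Shimkin, M. B., and Wynder, E. L. (1959). Smoking and lung cancer: recent evidence and a discussion of some questions. *Journal of the National Cancer Institute*, 22:173–203.

Honoré, B. E. and Lleras-Muney, A. (2006). Bounds in competing risks models and the war on cancer. *Econometrica*, 74:1675–1698.

Kawahara, T., McGrath, S., and Young, J. G. (2025). Illustrating implications of misaligned causal questions and statistics in settings with competing events and interest in treatment mechanisms. arXiv:2510.24018.

Levis, A. W. and Bonvini, M. (2026). Sharp mediation analysis with recanting witnesses. arXiv:2612.15458.

Lo, S. M. S. and Wilke, R. A. (2017). Identifiability of the sign of covariate effects in the competing risks model. *Econometric Theory*, 33:1186–1217.

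Martinussen, T. and Stensrud, M. J. (2020). Estimation of separable direct and indirect effects in continuous time. arXiv:2008.13126.

Oakes, D. (1993). A note on the Kaplan–Meier estimator. *The American Statistician*, 47:39–40.

Robins, J. M. and Richardson, T. S. (2010). Alternative graphical causal models and the identification of direct effects. In *Causality and Psychopathology*. Oxford University Press.

Stensrud, M. J., Young, J. G., Didelez, V., Robins, J. M., and Hernán, M. A. (2022). Separable effects for causal inference in the presence of competing events. *Journal of the American Statistical Association*, 117:175–183.

Valtanen, M., Härkänen, T., Lehtisalo, J., Ngandu, T., Kivipelto, M., and Auranen, K. (2026). Causal treatment effect decompositions with time-to-event outcomes under competing events. arXiv:2605.19693.

Young, J. G., Stensrud, M. J., Tchetgen Tchetgen, E. J., and Hernán, M. A. (2020). A causal framework for classical statistical estimands in failure-time settings with competing events. *Statistics in Medicine*, 39:1199–1236.

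Zheng, M. and Klein, J. P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. *Biometrika*, 82:127–138.

## Appendix

A dot denotes a time derivative, and statements about derivatives hold almost everywhere. We use the fact that, almost everywhere, the derivative of a maximum of two absolutely continuous functions equals the derivative of any one that attains the maximum.

### A.1 Differential equations and proof of Theorem 1(i)

Fix $b$, let $a=1-b$, and define

$$
Z(t)=P_1(t,a,0)-P_1(t,a,1),\qquad X(t)=P_2(t,0,b)-P_2(t,1,b).
$$

Then $\delta_1(t,b)=\tau_1(t)+Z(t)$. Put

$$
u=S(t,0,b)-S(t,1,b),\qquad v=S(t,a,0)-S(t,a,1).
$$

Since $S=1-P_1-P_2$, we have $u=\delta_1(t,b)-X$. Also $u+v=S(t,0,0)-S(t,1,1)=\tau_1+\tau_2$. Hence

$$
u=\tau_1+Z-X,\qquad v=\tau_2+X-Z.
$$

By (1) and Fubini's theorem,

$$
\begin{aligned}
u&=E\{S_2^b(S_1^0-S_1^1)\}, & \dot X&=E\{S_2^b(S_1^0-S_1^1)\lambda_2^b\},\\
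v&=E\{S_1^a(S_2^0-S_2^1)\}, & \dot Z&=E\{S_1^a(S_2^0-S_2^1)\lambda_1^a\}.
\end{aligned}
$$

Under (U), each difference $S_j^0-S_j^1$ has a single sign at each time. Therefore

$$
\dot X=\mu_2(\tau_1+Z-X),\qquad \dot Z=\mu_1(\tau_2+X-Z),\qquad X(0)=Z(0)=0. \tag{5}
$$

The rates $\mu_j$ are nonnegative and finite almost everywhere.

We now use the standard comparison argument for cooperative differential equations. Assume (C), and let $M=\max(X,Z-\eta)$. The function $\eta$ is absolutely continuous and nondecreasing.

- If $M=X$, then $\tau_1+Z-X\le\tau_1+\eta\le0$, so $\dot X\le0$.
- If $M=Z-\eta$, then $\tau_2+X-Z\le\tau_2-\eta\le0$, so $\dot Z-\dot\eta\le0$.

Thus $M\le M(0)=0$. It follows that $\delta_1(\cdot,b)=\tau_1+Z\le\tau_1+\eta=\beta$. ∎

### A.2 Proof of Theorem 1(ii) and (iii)

**Step 1: continuation.** Suppose that $W$ takes finitely many values, with probabilities $\pi_w>0$, and that a model is compatible on $[0,r]$. We extend it to $[0,t^*]$ using equations of the type studied by Zheng and Klein (1995).

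For each $j$, choose $x_j^0(r),x_j^1(r)\in\{1/2,1\}$. Take them equal if $S_j^0(r\mid w)=S_j^1(r\mid w)$ for all $w$. Otherwise take them distinct and ordered like these survival probabilities, which is possible by (U).

Choose nondecreasing $C^1$ functions $\psi_{jw}$ on $[0,\infty)$, vanishing only at zero, such that $\psi_{jw}\{x_j^a(r)\}=S_j^a(r\mid w)$. For each $j$, at least one can be chosen with an everywhere positive derivative. Then

$$
K(x_1,x_2)=\sum_w\pi_w\psi_{1w}(x_1)\psi_{2w}(x_2)
$$

has continuous positive partial derivatives on $(0,\infty)^2$.

In each arm, solve

$$
\dot x_j^a=-f_j^a/\partial_jK(x_1^a,x_2^a),\qquad j=1,2,
$$

from time $r$. A local solution exists by Carathéodory's theorem. Along it, $x_j^a\le1$ and $K=1-F^a\ge1-F^a(t^*)>0$. It therefore stays in a compact subset of $(0,1]^2$ and extends to $t^*$. The functions $S_j^a(s\mid w)=\psi_{jw}\{x_j^a(s)\}$ reproduce the curves, and satisfy (U) because the $\psi_{jw}$ are nondecreasing.

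It thus suffices to construct a model up to the time $r$ at which the effect is evaluated.

**Step 2: three classes.** We divide the observed events among three values of $W$. Class 3 receives cumulative masses $g_j^a$, with $g_j^a(0)=0$ and $0\le\dot g_j^a\le f_j^a$. Class 1 receives all other cause-1 events, and class 2 all other cause-2 events. Within a class, each hazard is the assigned density divided by the mass still at risk. Class probabilities that make all cumulative hazards finite exist if

$$
\max_a(F_1^a-g_1^a)(r)+\max_a(F_2^a-g_2^a)(r)+\pi_3<1,\qquad
\pi_3>\max_a(g_1^a+g_2^a)(r). \tag{6}
$$

Write $B_j=\Lambda_j^1-\Lambda_j^0$. Class 1 has $B_2=0$ and class 2 has $B_1=0$. In class $j\in\{1,2\}$, the sign of $B_j$ is that of $\tau_j-g_j^1+g_j^0$. Adding the contributions of the classes gives

$$
\delta_1(r,0)=\tau_1(r)-g_1^1(r)+\pi_3P_1(r,1,0\mid W=3). \tag{7}
$$

If class 3 is omitted, (U) is automatic and $\delta_1(r,0)=\tau_1(r)$. This two-class model exists whenever $\max_aF_1^a(r)+\max_aF_2^a(r)<1$. In particular, it exists if $\tau_1(r),\tau_2(r)\le0$, or if $0<\tau_1(r)<1-F^0(r)$.

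When class 3 is used, we choose a time $s$ and numbers $0<\omega<q<\tau_2(s)$, and set $\pi_3=q^2/(q-\omega)$. For $x\le s$, set $g_1^1(x)=g_2^0(x)=0$ and

$$
g_1^0(x)=q\wedge\min_{x\le y\le s}\{-\tau_1(y)\}^+,\qquad
g_2^1(x)=q\wedge\min_{x\le y\le s}\{\tau_2(y)\}^+.
$$

These functions start at zero and are nondecreasing. Their increments are at most those of $F_1^0$ and $F_2^1$, because the increments of $-\tau_1$ and $\tau_2$ are.

On $[0,s]$, class 3 has $B_1\le0\le B_2$. If its $B_1$ is negative, then $g_1^0>0$ and hence $\tau_1+g_1^0\le0$. If its $B_2$ is positive, then $g_2^1>0$ and hence $\tau_2-g_2^1\ge0$. Thus (U) holds on $[0,s]$.

On a short interval $[s,s+h]$, class 3 will receive mass $\omega$ of the cause-1 events in arm 1, and no cause-2 events. Since $g_2^1(s)=q$, the choice of $\pi_3$ gives

$$
S_2^1(s\mid3)=S_1^1(s+h\mid3)=\omega/q.
$$

We have $\lambda_2^0(\cdot\mid3)=0$ up to $s+h$, and we assign no later cause-1 events to class 3. Hence (7) becomes

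$$
\delta_1(r,0)=\tau_1(r)+q-\omega,\qquad r\ge s+h. \tag{8}
$$

We complete this construction in two ways.

**Step 3: a time of worse survival.** Suppose that $s<t$ and $0\le-\tau_1(s)<\tau_2(s)$. Choose $q$ strictly between $-\tau_1(s)$ and $\tau_2(s)$. On $[s,s+h]$, give class 3 all cause-1 events in both arms. Thus $\omega=F_1^1(s+h)-F_1^1(s)>0$. Take $r=s+h$.

On this interval class 1 has $B_1=0$, because $g_1^0(s)=-\tau_1(s)$. For small $h$, classes 2 and 3 both have $B_2>0$. Hence (U) holds.

As $h\to0$, the first expression in (6) tends to $F^1(s)<1$. The second condition in (6) holds for small $h$, since $-\tau_1(s)<q$ and $q+\omega<\pi_3$. By (8), $\delta_1(r,0)>0$ for small $h$.

**Step 4: survival is never worse.** Suppose that $\tau_1+\tau_2\le0$ on $[0,r]$, that $\eta(r)>0$, and that $\beta(r)<1-F^0(r)$. Take $q\in(0,\eta(r))$. Choose $s$ and $h>0$ with $s+2h\le r$ such that $-\tau_1\ge\tau_2>q$ on $[s,s+2h]$. Then $g_1^0(s)=q$, so $S_1^0(s\mid3)=\omega/q$.

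After time $s$, class 3 receives only the following events:

- mass $\omega$ of cause 1 in arm 1 during $[s,s+h]$;
- mass $\omega$ of cause 2 in arm 0 during $[s+h,s+2h]$.

This is possible for small $\omega$ because the densities are positive. On these intervals all classes have $B_1\le0\le B_2$. From $s+2h$ onwards, all four functions $S_j^a(\cdot\mid3)$ equal $\omega/q$, so class 3 has $B_1=B_2=0$. Thus (U) holds on $[0,r]$.

The second condition in (6) holds because $q+\omega<\pi_3$. The first expression in (6) is at most

$$
\pi_3-q+\max\{F^0,\ F^1,\ F^0+\tau_2-q,\ F^0+\tau_1+q\}(r).
$$

This is less than one when $q$ is close to $\eta(r)$ and $\omega$ is small. By (8), compatible models therefore have $\delta_1(r,0)$ arbitrarily close to $\beta(r)$.

**Step 5: conclusion.** For (ii), take $r=t$. Use the two-class model if $\eta(t)=0$, and Step 4 otherwise.

For (iii), suppose first that $\tau_1$ is positive somewhere on $[0,t]$. By continuity there is an $r\le t$ with $0<\tau_1(r)<1-F^0(t^*)$, and the two-class model applies. Otherwise $\tau_1\le0$ on $[0,t]$. If $\tau_1+\tau_2$ is positive somewhere, Step 3 applies. In the remaining case, choose $r\le t$ with $0<\beta(r)<1-F^0(t^*)$. Then $\eta(r)>0$, and Step 4 applies. ∎

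### A.3 Proof of Theorem 2

Equations (5) are the equations for the expected reward of a Markov chain. Run a chain on $\{1,2\}$ backwards from time $t$, leaving state $j$ at rate $\mu_j$. A jump at time $s$ earns $\tau_2(s)$ if it leaves state 1, and $\tau_1(s)$ if it leaves state 2.

Let $p(s)$ be the probability of state 1 at time $s$, and let $\bar p=1-p$. Then $\dot p=\mu_1p-\mu_2\bar p$, and (5) gives

$$
\frac{d}{ds}(pZ+\bar pX)=p\mu_1\tau_2+\bar p\mu_2\tau_1.
$$

The integral of the right-hand side over $[0,t]$ is the expected reward. The expected reward therefore equals $Z(t)$ when the chain starts in state 1, and $X(t)$ when it starts in state 2. The first statement is (2).

Let $N$ be the number of jumps out of state 2. Pair each $\tau_1$ term with the next $\tau_2$ term, or with $\tau_2(0)=0$ if there is none. Writing $E_j$ for expectation when the chain starts in state $j$, we obtain

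$$
\delta_1(t,b)\le\beta(t)+\rho(t)E_1N,\qquad X(t)\le\rho(t)E_2N. \tag{9}
$$

Since $\mu_2\bar p=(\mu_1+\mu_2)p\bar p-\bar p\dot p$,

$$
EN=\int_0^t\mu_2\bar p\,ds
=\frac{L(t)}4-\int_0^t\Big(p-\frac12\Big)^2dL+\frac{\bar p(t)^2-\bar p(0)^2}{2}. \tag{10}
$$

For a start in state 1 we have $\bar p(t)=0$, so $E_1N\le L(t)/4$. This proves (3). ∎

### A.4 Proof of Theorem 3

**Upper bounds.** The case $\rho=0$ follows from Theorem 1(i), so let $\rho>0$. In a homogeneous population, $L(s)=-\log S(s,1-b,b)$.

Replace the hazards after $t$ by $\lambda_1^a(s)=0$ and $\lambda_2^a(s)=1/(t+1-s)$, for $t<s<t+1$. Both direct effects and $\tau_1$ are then constant after $t$, and

$$
\tau_1(t)+\tau_2(s)=(t+1-s)\{\tau_1(t)+\tau_2(t)\}\le\rho.
$$

Thus $\rho$ is unchanged. Since $L(s)\to\infty$ as $s\to t+1$, there is a $t'$ with $L(t')=\log(4/\rho)\ge2\log2$. Whether $t'$ precedes or follows $t$,

$$
\delta_1(t,b)\le\delta_1(t',b)+S(t',1,b). \tag{11}
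$$

Start the chain at $t'$, in either state. It is in its starting state at time $s$ with probability at least $\exp\{L(s)-L(t')\}$. Hence the part of the integral in (10) on which $L\ge L(t')-\log2$ is at least

$$
\int_0^{\log2}(e^{-\ell}-\tfrac12)^2\,d\ell=\frac{\log2}{4}-\frac18=:c_0.
$$

Similarly, $\bar p(s)\le\bar p(0)e^{L(s)}$. Put $y=\bar p(0)$. The part of the integral on which $L\le\log2$, together with the term $\bar p(0)^2/2$, is at least

$$
\int_0^{\log2}\{(\tfrac12-ye^\ell)^+\}^2\,d\ell+\frac{y^2}2.
$$

This function of $y$ is convex. Its derivative vanishes at $y=1/4$, where its value is $c_0$.

The two ranges of $L$ do not overlap, so (10) gives

$$
E_1N\le\tfrac14\log(1/\rho)+\tfrac14,\qquad
E_2N\le\tfrac14\log(1/\rho)+\tfrac34.
$$

For $b=0$, we have $S(t',1,0)=\rho/4$. Then (9) and (11) yield

$$
\delta_1(t,0)\le\rho(1+E_1N)+\rho/4\le m(\rho)+\rho/2.
$$

For $b=1$, the identity $u=\delta_1-X$ shows that the right-hand side of (11) equals $X(t')+S(t',0,1)$. Hence

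$$
\delta_1(t,1)\le\rho E_2N+\rho/4\le m(\rho).
$$

For a general model, apply these bounds given $W$ and use Jensen's inequality, since $m$ is concave.

**Sharpness.** First give arm 1 cause-1 events of mass $\rho$. Thereafter give the two arms identical densities for each cause, so that $\tau_1=\rho$ and $\tau_2=0$.

Index this second period by the survival probability $x$ in arm 1, which decreases from $1-\rho$. Survival in arm 0 is $x+\rho$. Let $\kappa(x)$ be the fraction of events due to cause 1, and let $z=S_2^0/S_2^1$. Then $z(1-\rho)=1$ and

$$
-\frac{d\log z}{dx}=\frac{(1-\kappa)\rho}{x(x+\rho)}.
$$

By (1),

$$
\delta_1(t,1)=\rho+\int(1-z^{-1})\kappa\,dx,\qquad
\delta_1(t,0)=\rho+\int(z-1)\kappa\,dx.
$$

During an initial stretch with $\kappa=0$, we have $z=(1-\rho)(x+\rho)/x$.

For $b=1$, take $\kappa=0$ until $x=(1-\rho)/2$, and $\kappa=(x+\rho)/(2x+\rho)$ afterwards. On the latter stretch $z=2(x+\rho)/(2x+\rho)$. As the final value of $x$ tends to zero,

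$$
\delta_1(t,1)\to\rho+\int_0^{(1-\rho)/2}\frac{\rho\,dx}{2(2x+\rho)}=m(\rho).
$$

For $b=0$ and $\rho<1/2$, take $\kappa=0$ until $x=1/2-\rho$. Then take $\kappa=x/(2x+\rho)$ until a small value $x_1$, which gives $z=1+\rho/(2x)$. Finally take $\kappa=1$. As the final value of $x$ tends to zero,

$$
\delta_1(t,0)\to\rho+\frac\rho4\log\frac{1-\rho}{2x_1+\rho}+\frac\rho2.
$$

Letting $x_1\to0$ gives the stated lower bound. Each model stops at a positive $x$, so its cumulative hazards are finite. ∎

### A.5 Proof of Theorem 4

Clearly (ii) implies (i).

**(iii) implies (ii).** First let $\phi(x,y)=(1-c)x+cy$, so that $R$ lies between $S_2^0$ and $S_2^1$. Assume (C), and put $\xi=-\beta\ge0$ and $V=R(S_1^1-S_1^0)$. We show that $\delta^\phi+\max(V,\xi)$ is nonincreasing.

If $V\ge\xi$, then $S_1^1\ge S_1^0$, and

$$
\frac d{ds}(\delta^\phi+V)=\dot R\,(S_1^1-S_1^0)\le0.
$$

If $V<\xi$, then $S_2^0\le R\le S_2^1$, because the opposite ordering would give

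$$
V\ge S_1^1S_2^1-S_1^0S_2^0=-\tau_1-\tau_2\ge\xi.
$$

In this case,

$$
\frac d{ds}(\delta^\phi+\xi)=(R-S_2^1)S_1^1\lambda_1^1-(R-S_2^0)S_1^0\lambda_1^0-\dot\eta\le0.
$$

Thus $\delta^\phi\le-\xi\le0$ on $[0,t]$. Denote this effect by $\delta^c$.

A larger $\phi$ multiplies $R$ by a nonincreasing function $k$ with values in $[0,1]$ and $k(0)=1$. With $t_y=\sup\{s\le t:k(s)>y\}$,

$$
\delta^\phi(t)=\int_0^tk\,d\delta^c=\int_0^1\delta^c(t_y)\,dy\le0.
$$

**(i) implies (iii).** Suppose that (iii) fails. The sets

$$
\{c\in[0,1]:(1-c)x+cy\le\phi(x,y)\},\qquad x,y\ge0,
$$

are compact intervals, possibly empty, with empty intersection. Hence there are two points $(x_1,y_1)$ and $(x_2,y_2)$, possibly equal, whose intervals are disjoint. Label them so that $y_1-x_1\le y_2-x_2$.

The maximum of the two affine functions $c\mapsto(1-c)x_i+cy_i-\phi(x_i,y_i)$ is positive on $[0,1]$. By the minimax theorem, so is some convex combination of them, with weights $\theta_1,\theta_2$. Let $\bar x$, $\bar y$ and $\bar\phi$ be the corresponding averages of $x_i$, $y_i$ and $\phi(x_i,y_i)$. Then $\bar\phi<\min(\bar x,\bar y)$.

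Choose $0<\gamma<\min(\bar x,\bar y)-\bar\phi$. For small $h>0$, put $q=\{(\bar y-\bar x)^++\gamma\}h$. Consider four successive periods, with all unspecified hazards zero.

1. Arm 0 has competing events of mass $q$, at a constant hazard, for time $t/2$.
2. Arm 0 has cause-1 events of mass $h$ during time $h^2$.
3. The competing hazards are $(x_1,y_1)$ for time $\theta_1h$, and then $(x_2,y_2)$ for time $\theta_2h$.
4. Arm 1 has cause-1 events of mass $h$ during time $h^2$.

Then $\tau_1\le0$. During period 3, both survival probabilities are $1+O(h)$, and the integral of $\lambda_2^1-\lambda_2^0$ is convex in time. Hence, during that period,

$$
\tau_2\le-q+(\bar y-\bar x)^+h+O(h^2)=-\gamma h+O(h^2).
$$

So $\tau_2\le0$ throughout $[0,t]$ for small $h$.

The final net risks are $1-S_1^0=h/(1-q)$ and $1-S_1^1=he^{\bar yh}$. Let $R_0>0$ be the value of $R$ after period 1. Then

$$
\frac{\delta^\phi(t)}{R_0h}\ge
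e^{(\bar y-\bar\phi)h-2\phi(0,0)h^2}-\frac1{1-q}
=\{\min(\bar x,\bar y)-\bar\phi-\gamma\}h+O(h^2).
$$

This is positive for small $h$, so (i) fails. ∎
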